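# A Convergence Rate and a Counterexample for Coin Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coin sampling approximates a probability distribution with particles that move by coin betting and need no learning rate. Its existing guarantee rests on a condition that is not known to hold even for simple targets. We give a positive result for samplers that bet on a gradient and a negative result for Coin SVGD, which does not. On smooth, confining, possibly nonconvex objectives, coin Wasserstein gradient descent drives the mean squared gradient to zero at a $\tilde O(T^{-1/4})$ rate, for any number of particles and with stochastic gradients. Coin SVGD, by contrast, can keep every particle in an arbitrarily small ball forever. This occurs for a Gaussian target, with a smooth kernel and an initialization for which ordinary SVGD converges.

## 1 Introduction

Coin sampling [1] is a family of particle algorithms for approximating a target distribution $\pi$ on $\mathbb R^d$. Each particle is a gambler who treats its update direction as the outcome of a coin and bets by the Krichevsky–Trofimov (KT) rule [2]. The bet is the particle's displacement from its starting point (Algorithm 1). The method is empirically competitive with tuned particle samplers, and it has been extended to constrained domains [3] and latent variable models [4].

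> **Algorithm 1: Coin sampling [1]**
>
> **Input:** initial positions $x_0$, initial wealth $w>0$, gradient bound $L>0$.
> Each particle starts with $S_0=0$ and $W_0=w$.
>
> **for** $t=1,2,\dots$, each particle
> 1. bets $y_t=S_{t-1}W_{t-1}/t$ and moves to $x_t=x_0+y_t$;
> 2. receives a direction $v_t$, computed from the distribution $\mu_t$ of all particles;
> 3. sets $c_t=v_t/L$, $\ S_t=S_{t-1}+c_t$, and $W_t=W_{t-1}+c_t\cdot y_t$.

*Coin Wasserstein gradient descent* (Coin WGD) uses $v_t=-\nabla_{W_2}F(\mu_t)(x_t)$ for an objective $F$. Its instances include the coin versions of kernel Stein discrepancy descent (KSDD) [5] and Laplacian adjusted Wasserstein gradient descent (LAWGD) [6]. *Coin SVGD* uses the direction of Stein variational gradient descent (SVGD) [7].

Sharrock and Nemeth [1] analyzed Coin WGD for geodesically convex objectives with bounded gradients, under an additional condition on the trajectory. They note that "it remains unclear how to verify this condition in practice, even for relatively simple target distributions." They also write that "the main open challenge is to establish the convergence of our algorithms under more easily verifiable assumptions."

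Neighboring results do not resolve this challenge. Analyses of coin betting beyond convexity assume weak quasi-convexity [8] or variational coherence [9], which particle objectives generally lack. Online-to-nonconvex conversions [10] and tuning-free step size rules [11] concern different algorithms. SVGD has convergence rates in the population limit [12] and with finitely many particles [13, 14, 15], but these use one scalar step size shared by all particles.

We address the challenge in three steps. We first show that KT betting is a preconditioned update whose step sizes shrink on their own (Lemmas 2 and 3). We then derive a rate for Coin WGD without convexity (Theorem 1) and remove the trajectory condition for differentiable convex objectives (Theorem 2). Last, we show that the same preconditioner can turn a repelling point of the SVGD field into a trap (Theorem 3). The standard assumptions of SVGD theory therefore do not imply convergence of Coin SVGD.

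## 2 Notation and Assumptions

Particles are labeled by a probability space $(I,\nu)$. The $n$-particle algorithm has $\nu$ uniform on $\{1,\dots,n\}$, and the population algorithm has $\nu$ atomless. Every quantity in Algorithm 1 is a function of the label, which we usually suppress, and $\mu_t$ is the law of $x_t$ under $\nu$.

We write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu;\mathbb R^d)$. An objective $F$ has the *lift* $f(x)\triangleq F(\mathrm{Law}(x))$, whose gradient is $\nabla f(x)=\nabla_{W_2}F(\mathrm{Law}(x))\circ x$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants unless we say otherwise.

Fix a radius $R>0$, which the algorithm does not know, and let
$$D\triangleq\max(R,w),\qquad \mathcal X\triangleq\{x:\ |x-x_0|\le 6D\ \text{ for every particle}\}.$$
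Our rate for Coin WGD uses three assumptions.

**Assumption 1** (Lipschitz gradient). *The lift $f$ is differentiable, and $\|\nabla f(x)-\nabla f(x')\|\le M\|x-x'\|$ for all $x,x'\in\mathcal X$.*

**Assumption 2** (Bounded, unbiased directions). *For all $t$, $\mathbb E[v_t\mid v_1,\dots,v_{t-1}]=-\nabla f(x_t)$, and every particle has $|v_t|\le L$.*

**Assumption 3** (Confinement). *For all $t$, every particle with $|x_t-x_0|\ge R$ has $v_t\cdot(x_t-x_0)\le0$.*

Assumption 3 holds whenever the particles stay within distance less than $R$ of their starting points. It also holds whenever the objective pulls distant particles inward. Appendix A checks all three assumptions from the form of the objective, with constants independent of $n$.

**Definition 1** (SVGD field and kernel Stein discrepancy). *For a target with score $s_\pi=\nabla\log\pi$ and a positive definite kernel $k$, let*
$$v_k[\mu](x)\triangleq\int k(x',x)\,s_\pi(x')+\nabla_{x'}k(x',x)\,d\mu(x').$$
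*Coin SVGD is Algorithm 1 with $v_t=v_k[\mu_t](x_t)$. The kernel Stein discrepancy $\mathrm{KSD}_k(\mu)$ is the norm of $v_k[\mu]$ in the $d$-fold product of the reproducing kernel Hilbert space of $k$.*

We need one fact from online learning. It combines the wealth guarantee for KT betting in Hilbert spaces with the lower bound on the KT potential, both due to Orabona and Pál.

**Lemma 1** (KT wealth bound [2]). *There is a universal constant $K\ge1$ such that, for any coins with $|c_1|,\dots,|c_t|\le1$,*
$$W_t\ge \frac{w}{K\sqrt t}\exp\Big(\frac{|S_t|^2}{2t}\Big).$$

## 3 Effective Step Sizes of Coin Sampling

The results of this section concern one particle and an arbitrary coin sequence. The first rewrites Algorithm 1 as a step from $x_t$.

**Lemma 2** (Preconditioned form). *If all coins have norm at most one, then $x_{t+1}-x_t=P_tc_t+r_t$, where*
$$P_t\triangleq\frac1{t+1}\Big(W_{t-1}\mathrm{Id}+\frac{t\,y_ty_t^\top}{W_{t-1}}\Big)\succ0,\qquad r_t\triangleq\frac{(c_t\cdot y_t)c_t-y_t}{t+1}.$$
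*Moreover, $|P_t|=(W_{t-1}+|y_t||S_{t-1}|)/(t+1)$ and $|r_t|\le |y_t|/(t+1)$.*

*Proof.* Wealth is positive by Lemma 1. Since $S_{t-1}=ty_t/W_{t-1}$,
$$(t+1)y_{t+1}=(S_{t-1}+c_t)(W_{t-1}+c_t\cdot y_t)=ty_t+\frac{t(c_t\cdot y_t)y_t}{W_{t-1}}+W_{t-1}c_t+(c_t\cdot y_t)c_t .$$
Subtract $(t+1)y_t$. The bound on $r_t$ follows from $0\preceq\mathrm{Id}-c_tc_t^\top\preceq \mathrm{Id}$. ∎

The matrix $P_t$ acts as a step size, and it is determined before $c_t$ is drawn. Regret analyses bound wealth from below. To show that $P_t$ is small, we also need a bound from above.

**Lemma 3** (Wealth growth). *Suppose that, in rounds $u=1,\dots,t$, we have $|c_u|\le1$, and $c_u\cdot y_u\le0$ whenever $|y_u|\ge R$. Then*
$$W_t\le4D\sqrt t,\qquad |y_{t+1}|\le6D,\qquad |S_t|^2\le 2t\log(4KDt/w).$$

The proof is in Section 6. Together, Lemmas 2 and 3 give $|P_t|=\tilde O(D/\sqrt t)$ for every particle, whatever the other particles do.

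## 4 A Convergence Rate for Coin WGD

Our first main result needs no convexity and holds for any number of particles.

**Theorem 1** (Convergence rate of Coin WGD). *Suppose Assumptions 1 to 3 hold, and let $\kappa\triangleq1+MD/L$. Then, for every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\|\nabla f(x_t)\|^2\ \lesssim\ \frac{L^2\kappa^{3/2}\log^{5/4}(eDT/w)}{T^{1/4}} .$$

Here $\|\nabla f(x_t)\|$ is the $L^2(\mu_t)$ norm of the Wasserstein gradient. The proof, in Section 7, never uses that $f$ depends only on the law of its argument. Taking $n=1$ or $d=1$ therefore also gives a rate for the plain or coordinatewise KT optimizer on smooth nonconvex stochastic problems.

A descent argument alone is insufficient, because a particle with little wealth barely moves even when its gradient is large. We use descent only to show that the gradient changes slowly. Lemma 3 shows that its averages over long windows are small, and these two facts together bound the gradient itself.

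Assumption 3 cannot simply be dropped. Take $n=d=1$ and $c_t\equiv1$. The bets $0,\,w/2,\,w,\,15w/8,\dots$ are at least $w/2$ apart. Hence some bounded $f$ with $|f'|\le L$ and bounded $f''$ has $f'(x_0+y_t)=-L$ for all $t$, and Algorithm 1 diverges on it.

For coercive objectives, however, confinement is automatic once the gradient bound is conservative enough. The following corollary, proved in Appendix B, allows unbounded gradients.

**Corollary 1** (Coercive objectives). *Fix $n$, $x_0$ and $w$, and use exact gradients. Suppose $f$ is twice continuously differentiable with bounded sublevel sets. Then there are $R$, $M$ and $L_0$ such that Assumptions 1 to 3, and hence Theorem 1, hold for every $L\ge L_0$.*

This covers Coin KSDD with a Gaussian kernel on Gaussian targets, Gaussian mixtures with a common covariance, and logistic regression posteriors with Gaussian priors (Appendix A).

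For differentiable convex objectives we obtain a faster rate in function value, with no trajectory condition or confinement.

**Theorem 2** (Geodesically convex objectives). *Let $F:\mathcal P_2(\mathbb R^d)\to\mathbb R$ be convex along Wasserstein geodesics. Suppose its lift to an atomless label space is Fréchet differentiable and $|\nabla_{W_2}F|\le L$. Let $(x_0,z)$ be any coupling of any $\mu_0,\pi\in\mathcal P_2(\mathbb R^d)$, and put $U=|z-x_0|$. Then Coin WGD with exact gradients satisfies*
$$\frac1T\sum_{t=1}^TF(\mu_t)-F(\pi)\le\frac{Lw}{T}+L\int U\sqrt{\frac{2\log(1+KT^{3/2}U/w)}{T}}\,d\nu .$$

The proof in Appendix C uses the observation of Cavagnari, Savaré and Sodini [16] and Parker [17] that such a lift is convex. That observation also limits this setting: no measure has a smaller objective than the point mass at its mean. Objectives that single out a nondegenerate target fall outside Theorem 2, which is why Theorem 1 avoids convexity.

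## 5 A Counterexample for Coin SVGD

A positive definite preconditioner maps a negative gradient to a descent direction. The SVGD field is generally not a gradient, and our second main result shows that preconditioning can destroy its convergence.

**Theorem 3** (Trapping of Coin SVGD). *Let $d\ge2$. Fix any target with a continuous score, any twice continuously differentiable positive definite kernel $k_0$, any $w>0$, any $x^\star\in\mathbb R^d$, and any $\epsilon\in(0,1)$. There are a smooth map $\Phi:\mathbb R^d\to\mathbb R^d$ supported in $B(x^\star,\epsilon)$, a constant $L$, and a smooth compactly supported density $\mu_0$ with the following properties for the kernel*
$$k(x,x')\triangleq k_0(x,x')+\Phi(x)\cdot\Phi(x').$$

1. *The gradient bound is valid: $|v_k[\mu](x)|\le L$ whenever $x$ and the support of $\mu$ lie in $B(x^\star,1/\epsilon)$.*
2. *Population Coin SVGD started from $\mu_0$ satisfies*
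$$\mu_t\big(B(x^\star,\epsilon)\big)=1\quad\text{and}\quad\mathrm{KSD}_k(\mu_t)\ge1\qquad\text{for all }t\ge1. \tag{1}$$
3. *Coin SVGD started from $n$ i.i.d. draws from $\mu_0$ satisfies (1) with probability at least $1-4d\,e^{-c_dn}$, where $c_d>0$ depends only on $d$.*

Since all iterates lie in one small ball, averaging them or selecting the best one does not help. Ordinary SVGD succeeds on the same instance.

**Corollary 2** (Separation from SVGD). *In Theorem 3, let $\pi=\mathcal N(0,\mathrm{Id})$ and $k_0(x,x')=(1+|x-x'|^2)^{-1/2}$. Run $n$-particle SVGD with the same kernel $k$ and the same i.i.d. initialization. For suitable step sizes, its iterate of smallest KSD converges weakly to $\pi$ in probability as $n\to\infty$.*

*Proof.* Shi and Mackey [13, Cor. 2] give step sizes for which the smallest KSD is $O(1/\sqrt{\log\log n})$ in probability. Their result applies to a Gaussian target whenever the kernel has bounded derivatives up to order two in each argument, $|\nabla_xk(x,x')|=O(1/|x-x'|)$, and $\mu_0$ has finite second moment and finite KL divergence from $\pi$. These conditions hold here. Also, $\mathrm{KSD}_{k_0}\le\mathrm{KSD}_k$, because squared KSD is additive in the kernel. Finally, $\mathrm{KSD}_{k_0}\to0$ implies weak convergence to a Gaussian target [18, Thm. 8]. ∎

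The counterexample is built from the matrix
$$J\triangleq\begin{pmatrix}-2&3\\-3&3\end{pmatrix}\oplus\Big(-\frac1d\,\mathrm{Id}_{d-2}\Big),\qquad \operatorname{tr}J=\frac2d>0 .$$
A field with Jacobian $J$ expands volume. However, a gambler who has settled at a displacement along $e_1$ has $P_t$ nearly proportional to $P_\star\triangleq\mathrm{Id}+e_1e_1^\top$. The leading block of $P_\star J$ has trace $-1$ and determinant $6$, so every eigenvalue of $P_\star J$ has negative real part.

Stabilization by unequal step sizes is classical [19]. The next lemma, proved in Section 8, shows that KT betting maintains the required ratio of step sizes forever, even under persistent perturbations.

**Lemma 4** (Betting stabilizes a repelling point). *There are $\theta,\delta_0\in(0,1)$, depending only on $d$, with the following property. Let $Y>0$, let $T$ be a positive integer, and suppose $1/(\delta_0T)\le\varrho\le\delta_0/\sqrt T$. Put $\alpha=\theta\sqrt T$ and $u_t=y_t/Y-e_1$. Suppose $W_T>0$,*
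$$|u_{T+1}|\le\delta_0\varrho,\qquad \Big|\frac{|S_T|}{\sqrt{T+1}}-1\Big|\le\delta_0, \tag{2}$$
*and*
$$|c_t-\alpha Ju_t|\le\delta_0\alpha\varrho\qquad\text{for }T<t\le t'. \tag{3}$$
*Then $|u_t|\le\varrho$ for $T<t\le t'+1$.*

In Section 9 we choose $\Phi$ to steer $2d$ groups of particles into rotated copies of this trap.

## 6 Proof of Lemma 3: Wealth growth

**Wealth.** Each round adds at most $R$ to the wealth, so $W_{u-1}\le Du$. Call round $u$ *rich* if $W_{u-1}\ge2D\sqrt u$. A rich round must have $u\ge4$. With $q_u\triangleq\min(|S_u|^2,u)$, we claim that every rich round satisfies
$$2\,c_u\cdot S_{u-1}\le q_u-q_{u-1}. \tag{4}$$
There are two cases.

- If $|S_u|^2\le u$, then $q_u-q_{u-1}\ge|S_u|^2-|S_{u-1}|^2\ge2c_u\cdot S_{u-1}$.
- If $|S_u|^2>u$, then $|S_{u-1}|\ge\sqrt u-1\ge\sqrt u/2$, so $|y_u|\ge D\ge R$. Confinement gives $c_u\cdot S_{u-1}\le0$, while $q_u=u\ge q_{u-1}$.

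Let $s\le t$ be the last round that is not rich. Then $W_s\le D(2\sqrt s+1)$, which suffices if $s=t$. Otherwise, use $W_u/W_{u-1}=1+c_u\cdot S_{u-1}/u$, the inequality (4), and summation by parts:
$$\log\frac{W_t}{W_s}\le\sum_{u=s+1}^t\frac{q_u-q_{u-1}}{2u}\le\frac{q_t}{2t}+\sum_{u=s+1}^{t-1}\frac{q_u}{2u(u+1)}\le\frac12+\frac12\log\frac t{s+1}.$$
Since $2\sqrt s+1\le\sqrt{5(s+1)}$, we obtain $W_t\le D\sqrt{5et}\le4D\sqrt t$. The bound on $S_t$ now follows from Lemma 1.

**Displacement.** Now let $s\le t$ be the last round with $|y_s|<R$, which exists because $y_1=0$. In rounds $s+1,\dots,t$, the wealth does not increase and $|S_u|^2$ increases by at most one per round. Hence $|S_t|\le|S_{s-1}|+1+\sqrt{t-s}$. Using $W_s\le2W_{s-1}$ and $W_s\le4D\sqrt s$,
$$|y_{t+1}|\le\frac{|S_t|W_s}{t+1}\le2|y_s|+4D\,\frac{\sqrt s+\sqrt{s(t-s)}}{t+1}\le6D.\qquad∎$$

## 7 Proof of Theorem 1: Convergence rate of Coin WGD

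It suffices to prove the bound for the average over $T\le t<2T$, since summing over dyadic blocks gives the theorem. Let
$$g_t\triangleq-\nabla f(x_t)/L,\qquad\Lambda\triangleq2\log(12KDT/w),\qquad p\triangleq10D\sqrt{\Lambda/T}.$$
By Assumption 2, $g_t$ is the conditional mean of $c_t$, and $|g_t|\le1$. By Lemmas 2 and 3, all iterates lie in $\mathcal X$, and every particle satisfies
$$|S_{t-1}|\le\sqrt{3T\Lambda},\qquad 0\prec P_t\preceq p\,\mathrm{Id},\qquad|r_t|\le6D/T\le p\qquad\text{for }T\le t\le3T. \tag{5}$$

**Step 1: Descent.** Assumption 1 and Lemma 2 give
$$f(x_{t+1})\le f(x_t)-L\langle g_t,P_tc_t+r_t\rangle+2Mp^2 .$$
Put $\mathcal E_t\triangleq\mathbb E\langle g_t,P_tg_t\rangle\ge0$. Since $P_t$ is determined before round $t$,
$$L\mathcal E_t\le\mathbb E[f(x_t)-f(x_{t+1})]+6LD/T+2Mp^2 .$$
We have $x_1=x_0$, so $\|\nabla f(x_0)\|\le L$. Therefore $|f-f(x_0)|\le6LD+18MD^2$ on $\mathcal X$, and summing gives
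$$\sum_{t=T}^{3T-1}\mathcal E_t\lesssim D\kappa\Lambda. \tag{6}$$

**Step 2: The gradient changes slowly.** Fix an integer $m\in[\sqrt T,T]$. For $T\le t<2T$ and $0\le j<m$,
$$x_{t+j}-x_t=\sum_{u=t}^{t+j-1}P_ug_u+\sum_{u=t}^{t+j-1}P_u(c_u-g_u)+\sum_{u=t}^{t+j-1}r_u .$$
We bound the first sum by Cauchy–Schwarz and $P_u^2\preceq pP_u$. The second is a sum of martingale differences, so its second moment is at most $mp^2$. The third has squared norm at most $(6Dm/T)^2\le mp^2$. Thus
$$\mathbb E\|g_{t+j}-g_t\|^2\lesssim\frac{M^2}{L^2}\Big(mp\sum_{u=t}^{t+m-1}\mathcal E_u+mp^2\Big).$$
Average over $t$, and use (6), $MD/L\le\kappa$, and $m\ge\sqrt T$:
$$\frac1T\sum_{t=T}^{2T-1}\max_{0\le j<m}\mathbb E\|g_{t+j}-g_t\|^2\lesssim\frac{\kappa^3\Lambda^{3/2}m^2}{T^{3/2}}+\frac{\kappa^2\Lambda m}{T}\lesssim\frac{\kappa^3\Lambda^{3/2}m^2}{T^{3/2}}. \tag{7}$$

**Step 3: Window averages are small.** We have the identity
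$$g_t=\frac1m\sum_{j=0}^{m-1}(g_t-g_{t+j})+\frac1m\sum_{j=0}^{m-1}(g_{t+j}-c_{t+j})+\frac{S_{t+m-1}-S_{t-1}}m .$$
The middle term has second moment at most $1/m\le T/m^2$. By (5), the last term has squared norm at most $12T\Lambda/m^2$. Combining these bounds with (7),
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\|g_t\|^2\lesssim\frac{\kappa^3\Lambda^{3/2}m^2}{T^{3/2}}+\frac{\Lambda T}{m^2}.$$
If $\sqrt T\ge\kappa^3\sqrt\Lambda$, then $m=\lceil T^{5/8}\kappa^{-3/4}\Lambda^{-1/8}\rceil$ lies in $[\sqrt T,T]$ and yields the bound $\kappa^{3/2}\Lambda^{5/4}T^{-1/4}$. Otherwise this quantity is at least one, and the claim follows from $\|g_t\|\le1$. ∎

## 8 Proof of Lemma 4: Betting stabilizes a repelling point

Constants in this section depend only on $d$. The eigenvalues of $P_\star J$ have negative real parts. Lyapunov's theorem therefore gives a norm with $|u|\le|u|_\star\lesssim|u|$ and constants $\sigma,\theta\in(0,1)$ such that
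$$|(\mathrm{Id}+\eta P_\star J)u|_\star\le(1-\sigma\eta)|u|_\star\qquad\text{for }0\le\eta\le\theta. \tag{8}$$
We will choose a small constant $\delta\le1/2$ and then choose $\delta_0$ much smaller than $\delta$. Define
$$\zeta_t\triangleq\frac{|S_{t-1}|}{\sqrt t},\qquad\omega_t\triangleq\frac{W_{t-1}}{Y\sqrt t},\qquad a_t\triangleq\frac{\zeta_t^2-1}2-\log\omega_t .$$
The betting rule gives $\zeta_t\omega_t=|e_1+u_t|$. Hence
$$a_t=G(\zeta_t)-\log|e_1+u_t|,\qquad\text{where } G(\zeta)\triangleq\log\zeta+\frac{\zeta^2-1}2 . \tag{9}$$
Note that $G(1)=0$, that $G'\ge2$ everywhere, and that $G'\le5/2$ on $[1/2,3/2]$.

We prove by induction that
$$|u_t|_\star\le\varrho\quad\text{and}\quad|a_t|\le\delta. \tag{10}$$
For $t=T+1$, this follows from (2) and (9). Suppose it holds at some $t\le t'$. Then $\big|\log|e_1+u_t|\big|\le2\varrho\le\delta/4$, so (9) gives $|\zeta_t-1|\le\delta$ and $\omega_t=1+O(\delta)$. The hypotheses also give $|c_t|\lesssim\alpha\varrho\le\delta_0$ and $t^{-1/2}\le\delta_0^2$. In particular, the wealth remains positive.

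**The position stays in the trap.** Let $\eta_t\triangleq\alpha\sqrt t/(t+1)\le\theta$. By Lemma 2,
$$u_{t+1}=u_t+\eta_tQ_t\frac{c_t}\alpha+\frac{r_t}Y,\qquad Q_t\triangleq\omega_t\mathrm{Id}+\frac{(e_1+u_t)(e_1+u_t)^\top}{\omega_t}=P_\star+O(\delta).$$
By (3), $c_t/\alpha=Ju_t+O(\delta_0\varrho)$. Moreover,
$$\frac{|r_t|}Y\le\frac2{t+1}\le\frac{2\eta_t}{\theta T}\lesssim\eta_t\delta_0\varrho .$$
So $u_{t+1}=(\mathrm{Id}+\eta_tP_\star J)u_t+O(\eta_t\delta\varrho)$. By (8), $|u_{t+1}|_\star\le\varrho$ once $\delta$ is small enough.

**The ratio of step sizes is maintained.** Let $\beta\triangleq c_t\cdot S_{t-1}/t$, so that $|\beta|\le2|c_t|/\sqrt t$. The updates of $S$ and $W$ read
$$\zeta_{t+1}^2=\frac{t\zeta_t^2+2t\beta+|c_t|^2}{t+1},\qquad\frac{\omega_{t+1}}{\omega_t}=\frac{1+\beta}{\sqrt{1+1/t}} .$$
Consequently,
$$a_{t+1}-a_t=\frac{|c_t|^2-\zeta_t^2-2\beta}{2(t+1)}+\beta-\log(1+\beta)+\frac12\log\Big(1+\frac1t\Big)=\frac{1-\zeta_t^2+O(\delta_0^2)}{2(t+1)} .$$
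For small $\delta_0$, this increment has magnitude at most $\delta/2$. This settles the case $|a_t|\le\delta/2$.

If $|a_t|>\delta/2$, then (9) shows that $G(\zeta_t)$ has the sign of $a_t$ and magnitude at least $\delta/4$. Hence $\zeta_t^2-1$ has that sign and magnitude at least $\delta/10$. For small $\delta_0$, the increment then has the sign opposite to $a_t$. In both cases $|a_{t+1}|\le\delta$, which proves (10). ∎

## 9 Proof of Theorem 3: Trapping of Coin SVGD

By translation, take $x^\star=0$. Constants in this section depend only on $d$. Fix distinct points $o_1,\dots,o_{2d}\in B(0,\epsilon/2)$. We will choose, in this order, a small $\gamma\in(0,1)$ depending only on $d$, a large integer $T$, and finally a small radius $r$ and a large multiplier $\lambda$.

**Step 1: A reference gambler.** Let $t_1\triangleq T-\lceil\sqrt T/\gamma\rceil$, and take $T$ large enough that $t_1\ge T/2+1$. Define
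$$\gamma_t\triangleq\gamma\,2^{-\max(t_1-t,\,0)}\qquad\text{for }1\le t\le T+1 .$$
Consider a scalar gambler with coins $\gamma_1,\dots,\gamma_T$, and denote its variables by $\bar S_t,\bar W_t,\bar y_t$. Then $\bar S_{t_1}\le2\gamma$ and $\sqrt T\le\bar S_T\le\sqrt T+3$. Its wealth is nondecreasing, and
$$\log\frac{\bar W_T}w\le\sum_{t=1}^T\frac{\gamma_t\bar S_{t-1}}t\le\frac{\bar S_{t_1}^2}2+\frac{\bar S_T^2}{2t_1}\lesssim1 .$$
Therefore $Y\triangleq\bar y_{T+1}\asymp w/\sqrt T$.

We also have $\bar S_0=0$ and $\bar S_{t-1}\le\gamma_t(1+\max(t-t_1,0))\le t\gamma_t/2$ for $2\le t\le T$. Dropping nonnegative terms in Lemma 2 gives
$$\bar y_{t+1}-\bar y_t\ge\frac{\bar W_{t-1}(\gamma_t-\bar S_{t-1}/t)}{t+1}\ge\frac{w\gamma_t}{4T}\qquad\text{for }t\le T .$$
Put $\rho_t\triangleq w\gamma_t/(40T)$. Since $\gamma_{t+1}\le2\gamma_t$, the intervals $[\bar y_t-2\rho_t,\bar y_t+2\rho_t]$ for $t\le T+1$ are disjoint.

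Set $\alpha\triangleq\theta\sqrt T$ and $\varrho\triangleq\rho_{T+1}/(2Y)\asymp\gamma/\sqrt T$. For $\gamma$ small and then $T$ large, $\varrho$ is in the range required by Lemma 4, and $|\bar S_T/\sqrt{T+1}-1|\le\delta_0/2$.

**Step 2: The kernel.** Let $O_1,\dots,O_{2d}$ be the orthogonal matrices $\Pi^l\,\mathrm{diag}(\pm1,1,\dots,1)$, where $\Pi$ cyclically shifts coordinates and $0\le l<d$. Put $A_j\triangleq(\alpha/Y)\,O_jJO_j^\top$. Averaging over the sign cancels the off-diagonal entries of $J$, and averaging over the shift equalizes the diagonal entries. Thus
$$\frac1{2d}\sum_{j=1}^{2d}A_j=b\,\mathrm{Id},\qquad b\triangleq\frac{\alpha\operatorname{tr}J}{dY}\asymp\frac Tw . \tag{11}$$
Here $b>0$ because $\operatorname{tr}J>0$.

Let $p_{j,t}\triangleq o_j+\bar y_tO_je_1$. For large $T$, the closed balls of radius $2\rho_t$ around these points are disjoint and lie in $B(0,\epsilon)$. Define the affine maps
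$$\Psi_{j,t}(x)\triangleq\gamma_tO_je_1+\big(b\,\mathrm{Id}-\gamma_tO_je_1\,s_\pi(p_{j,t})^\top\big)(x-p_{j,t})\quad\text{for }t\le T,$$
$$\Psi_{j,T+1}(x)\triangleq A_j(x-p_{j,T+1}).$$
Fix a smooth cutoff $\chi$ that equals one on $B(0,1)$ and is supported in $B(0,2)$. Set
$$\Psi(x)\triangleq\sum_{j,t}\chi\Big(\frac{x-p_{j,t}}{\rho_t}\Big)\Psi_{j,t}(x),\qquad\Phi\triangleq\sqrt\lambda\,\Psi,\qquad L\triangleq\lambda b .$$
Write $\nabla\Psi$ for the Jacobian, and let
$$N(x)\triangleq\frac{\nabla\Psi(x)^\top+s_\pi(x)\Psi(x)^\top}b,\qquad N[\mu]\triangleq\int N\,d\mu .$$
Definition 1 then gives
$$\frac{v_k[\mu](x)}L=N[\mu]\Psi(x)+\frac{v_{k_0}[\mu](x)}{\lambda b},\qquad\mathrm{KSD}_k(\mu)^2=\mathrm{KSD}_{k_0}(\mu)^2+\lambda b^2\,|N[\mu]|_F^2, \tag{12}$$
where $|\cdot|_F$ is the Frobenius norm.

Let $\bar s\triangleq\sup_{B(0,1)}|s_\pi|$, and take $T\ge w\bar s$. The linear part of each $\Psi_{j,t}$ has norm $O(T/w)$, so $|\Psi_{j,t}|\lesssim\gamma_t$ on $B(p_{j,t},2\rho_t)$. Since $\gamma_t/\rho_t=40T/w$, we have everywhere
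$$|\Psi|\lesssim\gamma,\qquad|\nabla\Psi|\lesssim T/w,\qquad|N|\lesssim1 .$$
For small $\gamma$, it follows that $|N[\mu]\Psi(x)|\le1/2$ for all $\mu$ and $x$. By continuity, $v_{k_0}[\mu](x)$ is uniformly bounded when $x$ and the support of $\mu$ lie in $B(0,1/\epsilon)$. So (12) proves the first claim for large $\lambda$.

**Step 3: Steering.** Consider any initial distribution supported in $\bigcup_jB(o_j,r)$. Call the particles that start in $B(o_j,r)$ *group $j$*, and let $m_j$ be their mass. Below, $o(1)$ denotes a quantity that vanishes as $r\to0$ and $\lambda\to\infty$ with $T$ fixed, uniformly over these initial distributions and over particles.

By construction, $N(p_{j,t})=\mathrm{Id}$ and $\Psi(p_{j,t})=\gamma_tO_je_1$ for $t\le T$. Suppose that, in some round $t\le T$, every particle of each group $j$ is at $p_{j,t}+o(1)$. Continuity and (12) then give
$$N[\mu_t]=\mathrm{Id}+o(1)\qquad\text{and}\qquad c_t=\gamma_tO_je_1+o(1).$$
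The betting rule is continuous in the past coins and commutes with orthogonal maps. By induction on $t$, these estimates hold for all $t\le T$, and
$$O_j^\top S_T=\bar S_Te_1+o(1),\qquad O_j^\top y_{T+1}=Ye_1+o(1).$$
So for small $r$ and large $\lambda$, every particle of group $j$ satisfies (2) in the coordinates given by $O_j^\top$.

**Step 4: Trapping.** For a particle of group $j$, let $u_t\triangleq O_j^\top y_t/Y-e_1$. Suppose that all particles have $|u_t|\le\varrho$ in some round $t>T$. For $r<Y\varrho$, the vector
$$x_t-p_{j,T+1}=YO_ju_t+(x_0-o_j)$$
has norm less than $\rho_{T+1}$. Hence $\Psi=\Psi_{j,T+1}$ near $x_t$. This gives $O_j^\top\Psi(x_t)=\alpha Ju_t+O(\alpha r/Y)$ and, by (11),
$$|N[\mu_t]-\mathrm{Id}|\lesssim\max_j\Big|m_j-\frac1{2d}\Big|+\frac{w\bar s}T . \tag{13}$$
Substituting into (12), we obtain
$$|O_j^\top c_t-\alpha Ju_t|\lesssim\Big(\max_j\Big|m_j-\frac1{2d}\Big|+\frac{w\bar s}T\Big)\alpha\varrho+o(1),$$
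where the $o(1)$ term is uniform in $t$.

There is therefore a constant $\tau>0$, depending only on $d$, with the following property. If $\max_j|m_j-1/(2d)|\le\tau$, then (3) holds in round $t$ for every particle, provided $T$, $1/r$ and $\lambda$ are large enough. Lemma 4 and induction on $t$ now give $|u_t|\le\varrho$ for all particles and all $t>T$. In particular, no particle ever leaves $B(0,\epsilon)$.

Step 3 and (13) also let us ensure that $|N[\mu_t]-\mathrm{Id}|\le1/2$ for all $t\ge1$. By (12), $\mathrm{KSD}_k(\mu_t)\ge\sqrt\lambda\,b/2\ge1$ for large $\lambda$. This proves (1).

Finally, let $\mu_0$ be an equal mixture of smooth densities supported in the balls $B(o_j,r)$. The population algorithm has $m_j=1/(2d)$. For $n$ i.i.d. particles, Hoeffding's inequality gives $\max_j|m_j-1/(2d)|\le\tau$ with probability at least $1-4d\,e^{-2\tau^2n}$. ∎

## 10 Conclusions and Limitations

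Coin samplers that follow a gradient converge under assumptions that can be checked from the objective, with any number of particles. Coin SVGD does not inherit the guarantees of SVGD under the standard assumptions, even for a Gaussian target in the population limit.

Several limitations remain. Theorem 1 guarantees stationarity and not closeness to the target, since objectives such as the KSD have spurious stationary points [5]. We do not know whether its exponent is optimal. The unregularized KL divergence is not smooth enough for Theorems 1 and 2. Our counterexample needs $d\ge2$ and uses a specially built kernel, gradient bound and initialization, so it does not decide whether Coin SVGD converges with an unmodified Gaussian kernel. Finally, we have studied the KT rule and not the variant of [1] that estimates $L$ coordinatewise during the run.

## Appendix A: Objective Assumptions

Let $F(\mu)=\frac12\iint h\,d\mu\,d\mu+\int V\,d\mu$ with $h$ symmetric, so that
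$$\nabla_{W_2}F(\mu)(x)=\int\nabla_xh(x,x')\,d\mu(x')+\nabla V(x).$$

**Bounded interactions.** If $h$ and $V$ have bounded first and second derivatives, then Assumptions 1 and 2 hold with any $L\ge\sup|\nabla_xh|+\sup|\nabla V|$. Suppose also that $|x_0|\le R_0$ and that, for some $a>0$,
$$\nabla V(x)\cdot x\ge\big(a+\sup|\nabla_xh|\big)|x|\qquad\text{for large }|x| .$$
Then $v_t\cdot(x_t-x_0)\le LR_0-a|x_t|$ for large $|x_t|$, which gives Assumption 3. None of the constants depends on $n$, and the integral over $x'$ may be replaced by a minibatch average. One example is the squared maximum mean discrepancy with a Gaussian kernel, plus a penalty $V$ that vanishes on any prescribed ball.

**Coin KSDD.** Here $V=0$ and $h$ is the Stein kernel. For a Gaussian kernel $k$,
$$h(x,x')=k\,s_\pi(x)\cdot s_\pi(x')+\big(s_\pi(x')-s_\pi(x)\big)\cdot\nabla_xk+\operatorname{tr}\nabla_x\nabla_{x'}k .$$
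Suppose $s_\pi$ is Lipschitz and twice continuously differentiable, with $|s_\pi(x)|\to\infty$ as $|x|\to\infty$. The targets listed after Corollary 1 have these properties. Since $s_\pi(x)\cdot s_\pi(x')\ge-|s_\pi(x)-s_\pi(x')|^2/4$, Gaussian decay shows that $h$ is bounded below. Also, $h(x,x)\ge|s_\pi(x)|^2$. The $n$-particle objective therefore has bounded sublevel sets, and Corollary 1 applies.

**Coin LAWGD.** For a standard Gaussian target, the truncated spectral kernel gives an objective that is a positive combination of squared Hermite moments. If the truncation includes degree two, its sublevel sets have bounded second moments, and Corollary 1 again applies.

## Appendix B: Proof of Corollary 1: Coercive objectives

Choose $R$ so that $f(x)\le f(x_0)+1$ implies $|x-x_0|<R$ for every particle. Let $M$ be a Lipschitz constant of $\nabla f$ on the compact set $\mathcal X$. Let $\Gamma>0$ bound the gradient of every particle on $\mathcal X$, and put $\eta\triangleq\Gamma/L$. Take $L\ge\max(\Gamma,8DM)$. It suffices to prove by induction that $f(x_t)\le f(x_0)+1$ for all $t$ when $L$ is large enough.

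Suppose this holds through round $t$. Then Lemma 3 applies through round $t$, and $x_{t+1}\in\mathcal X$. For $s\le t$, rewrite Lemma 2 as
$$x_{s+1}-x_s=\tilde P_sc_s-\frac{y_s}{s+1},\qquad\tilde P_s\triangleq\frac1{s+1}\Big(W_s\mathrm{Id}+\frac{s\,y_sy_s^\top}{W_{s-1}}\Big).$$
By Lemma 3, $0\prec\tilde P_s\preceq8D\,\mathrm{Id}$, so $M\|\tilde P_sc_s\|^2\le L\langle c_s,\tilde P_sc_s\rangle$. Let $Z_s\triangleq\int(W_s-w)\,d\nu$, so that $\langle c_s,y_s\rangle=Z_s-Z_{s-1}$. Smoothness gives
$$f(x_{s+1})-f(x_s)\le L\,\frac{Z_s-Z_{s-1}}{s+1}+\frac{M\|y_s\|^2}{(s+1)^2}.$$
Summing by parts,
$$f(x_{t+1})-f(x_0)\le\frac{LZ_t}{t+1}+\sum_{s=1}^{t-1}\frac{LZ_s}{(s+1)(s+2)}+\sum_{s=1}^t\frac{M\|y_s\|^2}{(s+1)^2}. \tag{14}$$

All coins so far have norm at most $\eta$, so $W_s\le we^{s\eta^2}$ and $|y_s|\le\eta W_{s-1}$. Fix $A\ge1$. For $s\le A/\eta^2$ we use $Z_s\le we^A\eta^2s$, and for larger $s$ we use $Z_s\le4D\sqrt s$. Also, $\|y_s\|^2\le6D\cdot4D\eta\sqrt s$. Substituting these bounds and $L=\Gamma/\eta$ into (14),
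$$f(x_{t+1})-f(x_0)\lesssim\Gamma we^A\eta\log\frac{eA}{\eta^2}+\frac{\Gamma D}{\sqrt A}+MD^2\eta .$$
The right side does not depend on $t$. Choosing $A$ large and then $\eta$ small makes the left side at most one, which completes the induction. ∎

## Appendix C: Proof of Theorem 2: Geodesically convex objectives

With exact gradients, each trajectory is a function of its starting point. We may therefore realize the algorithm and the coupling $(x_0,z)$ on an atomless label space.

We first recall why $f$ is convex [16, 17]. By continuity, it suffices to consider a segment $x^s=(1-s)x+sx'$ whose endpoints take finitely many values. Fix $s_0$. For $s$ close to $s_0$ and every label $i$, the point $x^{s_0}(i)$ is nearest to $x^s(i)$ among the values of $x^{s_0}$. So $(x^{s_0},x^s)$ is an optimal coupling, and the segment between them is a geodesic. Hence $s\mapsto f(x^s)$ is convex on a closed one-sided neighborhood of $s_0$ on each side. It is differentiable, so its derivative is locally nondecreasing, and it is convex.

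Convexity gives $F(\mu_t)-F(\pi)\le L\langle c_t,z-x_t\rangle$. For each particle,
$$\sum_{t=1}^Tc_t\cdot(z-x_t)=S_T\cdot(z-x_0)+w-W_T\le w+|S_T|U-W_T .$$
If $|S_T|^2>2T\log(1+KT^{3/2}U/w)$, then Lemma 1 gives $W_T\ge TU\ge|S_T|U$, and the sum is at most $w$. Otherwise the sum is at most $w+U\sqrt{2T\log(1+KT^{3/2}U/w)}$. Integrating over particles proves the theorem.

For the remark after the theorem, apply convexity of $f$ to the average of i.i.d. variables with law $\mu$. This average converges in $L^2$ to the mean $\bar x$ of $\mu$, so continuity gives $F(\delta_{\bar x})\le F(\mu)$. ∎
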